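\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{Lifting uniform learners to mixtures of subcubes\\ in almost polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a blackbox transformation that turns an $m$-sample learner for the uniform distribution on $\bits^n$ into a learner for any unknown mixture of $s$ subcubes. The subcubes may overlap and may have any codimension. The new learner draws polynomially many labeled examples and unlabeled subcube conditional samples, and runs in time $\poly(n,m)\cdot(s/\eps)^{O(\log\log(s/\eps))}$. For depth-$d$ decision tree distributions the time is $\poly(n,m,1/\eps)\cdot d^{O(d)}$, and random examples suffice if the distribution is also monotone. With the same access, Blanc, Lange, Malik, and Tan obtained $\poly(n)\cdot(dm/\eps)^{O(d)}$. A later lifter of Blanc, Lange, Strassle, and Tan uses only random examples and takes time $n^{O(d)}$. For polynomial-time learners and logarithmic depth, we thus reduce the time from $n^{O(\log n)}$ to $n^{O(\log\log n)}$.

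The main ingredient is a decomposition that matches the distribution only up to a constant factor, but whose pieces can each be sampled almost perfectly by rejection. The same algorithm learns mixtures of subcubes, with a mixture of subcubes as its hypothesis, in almost polynomial time at any constant accuracy.
\end{abstract}

\section{Introduction}

Many concept classes have fast learning algorithms under the uniform distribution and no known fast algorithm under general distributions. A \emph{lifter} is a generic reduction that extends a uniform-distribution learner to other distributions $D$, at a cost that depends on how complicated $D$ is. This paper is about how small that cost can be.

\paragraph{Lifting with conditional samples.}
Blanc, Lange, Malik, and Tan~\cite{BLMT23} introduced the problem for distributions whose probability mass function (pmf) is computed by a depth-$d$ decision tree. Starting from a learner with error $\eps$ and sample complexity $m$, their lifter has time and sample complexity
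\[
\poly(n)\cdot(dm/\eps)^{O(d)}.
\]
It needs only random examples when $D$ is monotone. Otherwise it also needs \emph{subcube conditional samples}~\cite{CRS15,BC18}, which are unlabeled draws from $D$ conditioned on a subcube of the algorithm's choice.

\paragraph{Lifting with random examples.}
Blanc, Lange, Strassle, and Tan~\cite{BLST25} removed the conditional samples. For polynomial-time base learners, their lifter uses $2^{O(d)}\poly(n)$ examples. It also handles disjoint subcubes of codimension $d$ that do not come from a tree, and base distributions other than the uniform one. It runs the base learner on every subcube of codimension at most $d$, and so takes time $n^{O(d)}$.

\subsection{This work}

When $m=\poly(n)$, both running times are $n^{O(d)}$. This is superpolynomial for every $d=\omega(1)$, although the distribution has only $2^d$ pieces. The bounds are also exponential for simple distributions that place their mass on a few subcubes of codimension $n/2$. We therefore ask:
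\begin{quote}
\emph{Is there a lifter that runs in a fixed polynomial of $n$ and $m$, times a nearly polynomial function of the number of pieces of $D$?}
\end{quote}

\section{Our results}

We show that there is, in both access models of~\cite{BLMT23}. With conditional samples we can handle the following larger class.

\begin{definition}[Mixture of subcubes]
A distribution $D$ on $\bits^n$ is a \emph{mixture of $s$ subcubes} if it is a convex combination of the uniform distributions on $s$ subcubes.
\end{definition}

Nothing is assumed about the weights, codimensions, or intersections of the subcubes. A pmf computed by a decision tree with $s$ leaves, of any depth, is a special case.

\subsection{First main result: An almost polynomial time lifter}

\begin{theorem}[See Theorem~\ref{thm:lift} for the formal version]\label{thm:main}
Let $\mathcal C$ be a concept class closed under restrictions that can be learned under the uniform distribution to error $\eps$ with $m$ examples in time $\poly(n,m)$. Then $\mathcal C$ can be learned to error $O(\eps)$:
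\begin{enumerate}
\item[(i)] under any mixture of $s$ subcubes, with subcube conditional samples, in time
\[
\poly(n,m)\cdot(s/\eps)^{O(\log\log(s/\eps))};
\]
\item[(ii)] under any depth-$d$ decision tree distribution, with subcube conditional samples, in time
\[
\poly(n,m,1/\eps)\cdot d^{O(d)};
\]
\item[(iii)] under any monotone depth-$d$ decision tree distribution, from random examples alone, in the same time as in (ii).
\end{enumerate}
The learner uses $m\cdot\poly(s/\eps)$ labeled examples and $\poly(n,m,s,1/\eps)$ unlabeled samples, where $s=2^d$ in (ii) and (iii).
\end{theorem}

Parts (ii) and (iii) have the hypotheses of the main theorem of~\cite{BLMT23}, whose analysis also loses a constant factor in the error. They replace its factor $(m/\eps)^{O(d)}$ by a fixed polynomial. For $m,1/\eps\le\poly(n)$, the time stays polynomial up to depth $\Theta(\log n/\log\log n)$, whereas the bounds of~\cite{BLMT23,BLST25} are polynomial only at constant depth. At depth $O(\log n)$ it is $n^{O(\log\log n)}$ in place of $n^{O(\log n)}$. Part (i) gives the same $n^{O(\log\log n)}$ bound for every mixture of $\poly(n)$ subcubes.

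\paragraph{Contamination.}
Parts (i) and (ii) still hold if an $\eps/64$ fraction of $D$ comes from an arbitrary distribution. This rate does not depend on $m$, and the base learner need not tolerate any noise.

\paragraph{The role of the access assumptions.}
Proposition~\ref{prop:sq} gives a class, closed under restrictions, that is learnable with $\poly(n,2^d)$ statistical queries under the uniform distribution but has statistical query complexity $n^{\Omega(d)}$ under depth-$d$ distributions. So a statistical query lifter cannot achieve (iii) without monotonicity.

\subsection{Second main result: Decomposing mixtures of subcubes}

\begin{theorem}[See Theorem~\ref{thm:decomp} for a stronger version]\label{thm:learn}
Let $D$ be a mixture of $s$ subcubes, let $\alpha,\eps\in(0,1/2]$, and let $k=\log(s/\alpha\eps)$. With $\poly(n,2^k)$ subcube conditional samples and in time $\poly(n)\cdot(k/\alpha)^{O(k)}$, one can find with probability $0.9$ a mixture $M$ of $\poly(s/\alpha\eps)$ subcubes such that
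\[
(1-\alpha)D(E)\le M(E)+\eps\qquad\text{for every }E\subseteq\bits^n.
\]
\end{theorem}

Taking $\alpha=\eps$ gives $\TV(D,M)\le2\eps$. At constant accuracy the time is $\poly(n)\cdot s^{O(\log\log s)}$. For comparison, the algorithm of Chen and Moitra~\cite{CM19} uses ordinary samples and has an $n^{O(\log s)}$ factor in its running time. The algorithm of Liu and Moitra~\cite{LM25} learns any low-rank distribution, and hence any mixture of subcubes, in polynomial time from conditional samples. Its hypothesis is not a mixture of subcubes, so it supplies no pieces on which to run a uniform-distribution learner.

\paragraph{Proof overview.}
The lifter of~\cite{BLMT23} passes the examples that reach a leaf directly to the base learner. Those examples have to be about $1/m$-close to uniform, so the tree is learned to accuracy about $\eps/m$. This is the source of the factor $(m/\eps)^{O(d)}$.

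We separate two requirements. First, each piece $C$ should be \emph{accessible}: rejection sampling from $D$ should produce the uniform distribution on $C$ up to an error $\eta\ll1/m$. For this it is enough that $C$ almost avoids the points where $D$ is too small. Second, the pieces should together cover $D$. Here a constant factor suffices, so we can take $\alpha=1/2$. Both requirements ask for a subcube on which the average of a nonnegative function is right \emph{up to a constant factor}, plus a small additive error. We meet them in three steps.
\begin{enumerate}
\item For each component $T$ of weight at least $w$, we find a subcube $K\supseteq T$ in which $T$ has codimension $k=O(\log(1/w))$. We read $K$ off the next-bit probabilities along a random sample. This takes polynomial time, whatever the codimension of $T$.
\item Inside $K$, we branch on Fourier coefficients that are large relative to the current mean. By hypercontractivity the search has size $(k\log(1/\eta))^{O(k)}\le k^{O(k)}\poly(1/\eta)$. Thus $m$ costs only a polynomial factor.
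\item We use this search repeatedly to find an accessible subcube that is dense in the part of $D$ not yet covered. A quadratic potential bounds the number of rounds by a polynomial that does not depend on $\eta$.
\end{enumerate}
The lifter runs the base learner on each piece and returns a weighted majority vote.

\subsection{Other related work}

\paragraph{Skewed subcubes.}
The method of step 2 is due to Gopalan, Levin, and Wieder~\cite{GLW20}. They list the minimal skewed subcubes of a distribution by recursively restricting large Fourier coefficients, and they count these coefficients by hypercontractivity. Lemma~\ref{lem:list} adapts their argument to two functions and an additive error.

\paragraph{Other ingredients.}
Step 3 is the method of Frank and Wolfe~\cite{FW56} with an approximate linear optimization step. Greedy fitting of mixtures also appears in~\cite{LB99}. The simulation of pmf queries by conditional samples in Lemma~\ref{lem:cond} is known~\cite{CFGM16,LM25,Ada25}. For monotone distributions we use the analysis of greedy influence splitting through the inequality of~\cite{OSSS05}, as in~\cite{BLT20} and in the proof overview of~\cite{BLMT23}.

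\paragraph{Replicable lifting.}
Kalavasis, Karbasi, Velegkas, and Zhou~\cite{KKVZ24} extended the lifter of~\cite{BLMT23} to replicable learners, with similar parameters.

\section{Discussion and future work}

Our sample bounds are polynomial, but our running time is not. We do not know whether $d^{O(d)}$ can be lowered to $2^{O(d)}$. With conditional samples, the only superpolynomial step is the search in Lemma~\ref{lem:list}.

Unlike~\cite{BLST25}, we lift only from the uniform distribution. It would be interesting to obtain comparable running times for mixtures of product distributions, and to extend part (iii) of Theorem~\ref{thm:main} to all monotone mixtures of subcubes.

\section{Preliminaries}

\paragraph{Notation.}
For a subcube $C\subseteq\bits^n$, let $\fix(C)$ be its set of fixed coordinates and $U_C$ the uniform distribution on it. If $C\subseteq K$ are subcubes, the \emph{codimension of $C$ in $K$} is $|\fix(C)\setminus\fix(K)|$. We identify distributions with their pmfs, and inequalities between them are pointwise. A distribution is \emph{monotone} if its pmf is. We write $v_+=\max\{v,0\}$. The depth bound $d$ is always at least $2$.

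For $\varphi:\bits^n\to\mathbb R$, the restriction $\varphi_C$ evaluates $\varphi$ after overwriting the coordinates in $\fix(C)$ with their values on $C$. A class $\mathcal C$ of functions $\bits^n\to\{0,1\}$ is \emph{closed under restrictions} if $f_C\in\mathcal C$ for all $f\in\mathcal C$ and all $C$. We abbreviate $\varphi[C]=\E_{U_C}[\varphi]$. Let $\chi_S(x)=\prod_{i\in S}x_i$ and $\widehat\varphi(S)=\E[\varphi\chi_S]$, the expectation being uniform. For $S$ disjoint from $\fix(C)$,
\begin{equation}\label{eq:restrict}
\widehat{\varphi_C}(S)=\sum_{F\subseteq\fix(C)}\widehat\varphi(S\cup F)\,\chi_F[C],
\qquad\text{and}\qquad \varphi[C]=\widehat{\varphi_C}(\varnothing).
\end{equation}

\begin{definition}[Decomposable distribution]
$D$ is \emph{$(w,\gamma,d)$-decomposable} if $D\ge\sum_jw_jU_{T_j}$ for some subcubes $T_j$ of codimension at most $d$ and weights $w_j\ge w$ with $\sum_jw_j\ge1-\gamma$.
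\end{definition}

Taking $d=n$ imposes no condition on codimension. By dropping its light components, a mixture of $s$ subcubes is $(\gamma/s,\gamma,n)$-decomposable for every $\gamma\in(0,1)$. Likewise a depth-$d$ decision tree distribution is $(\gamma2^{-d},\gamma,d)$-decomposable.

\begin{definition}[Model of a distribution]
A \emph{$\zeta$-model} of $D$ is a distribution $Q$ with $\TV(D,Q)\le\zeta$, together with an oracle that returns the next-bit probabilities $Q(b\mid v)$, $b\in\bits$, for any prefix $v$ of positive $Q$-probability.
\end{definition}

With at most $n$ oracle queries we can sample from $Q$ or compute $Q(x)$ for a given $x$. On prefixes of probability zero we set $Q(b\mid v)=1/2$.

\subsection{Useful facts and inequalities}

\begin{fact}[Finding large coefficients~\cite{GL89,KM93}]\label{fact:km}
Given queries to $\varphi:\bits^n\to[0,1]$, one can find in time $\poly(n,1/\tau,\log(1/\delta))$ a polynomial $p$ with $\poly(1/\tau)$ terms such that, with probability $1-\delta$, $|\widehat p(S)-\widehat\varphi(S)|\le\tau$ for all $S$.
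\end{fact}

\begin{fact}[Hypercontractivity; see {\cite[Chapter 9]{OD14}}]\label{fact:hc}
For $\varphi:\bits^n\to\mathbb R$ and $\rho\in[0,1]$,
\[
\sum_S\rho^{|S|}\widehat\varphi(S)^2\le\E\big[|\varphi|^{1+\rho}\big]^{2/(1+\rho)}.
\]
\end{fact}

\begin{fact}[The inequality of~\cite{OSSS05}, for the metric space $\mathbb R$]\label{fact:osss}
Let $g:\bits^n\to\mathbb R$ be computed by a decision tree that reads coordinate $i$ of a uniform input with probability $\delta_i$. Let $\Inf_i(g)=\E|g(x)-g(x^{\sim i})|$, where $x^{\sim i}$ is $x$ with coordinate $i$ redrawn. For independent uniform $x$ and $y$,
\[
\E|g(x)-g(y)|\le\sum_i\delta_i\Inf_i(g).
\]
\end{fact}

Finally, since $e^L\ge L^k/k!$ for $L\ge0$ and integers $k\ge1$,
\begin{equation}\label{eq:log}
L^k\le k^ke^L.
\end{equation}

\section{Our decomposition into accessible subcubes}\label{sec:decomp}

In this section we assume that a model of $D$ is given. Section~\ref{sec:models} constructs one. For parameters $w,\alpha,\eps,\eta\in(0,1/2]$ and $d$, set
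\begin{equation}\label{eq:params}
\begin{gathered}
k_0=\lceil10\ln(32/w)\rceil,\qquad k=\min\{d,k_0\},\qquad R=2^{k_0+1}/w,\\
N=\left\lceil\Big(\frac{8R}{\alpha\eps}\Big)^2\right\rceil,\qquad
\eta'=\min\Big\{\frac\eta5,\frac{\alpha\eps}{144}\Big\},\qquad
\zeta=\frac{\eta'}{R}.
\end{gathered}
\end{equation}
Note that $R=\poly(1/w)$, and that neither $R$ nor $N$ depends on $\eta$.

\begin{definition}[Accessible subcube]
Given a model $Q$ and a subcube $C$, let
\[
r_C(x)=\min\{R,\;U_C(x)/Q(x)\},
\]
with $r_C(x)=0$ if $Q(x)=0$. Thus $Qr_C=\min\{RQ,U_C\}\le U_C$. We call $C$ \emph{$\eta$-accessible} if $\sum_x\big(U_C(x)-Q(x)r_C(x)\big)\le\eta$.
\end{definition}

\begin{theorem}[Decomposition]\label{thm:decomp}
Let $D$ be $(w,\alpha\eps/16,d)$-decomposable and let $Q$ be a $\zeta$-model of $D$. With probability $0.99$, the algorithm \textsc{Decompose} returns a mixture $M$ of at most $N$ subcubes such that:
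\begin{enumerate}
\item[(a)] $(1-\alpha)D(E)\le M(E)+\eps$ for every $E\subseteq\bits^n$;
\item[(b)] every subcube of $M$ is $\eta$-accessible.
\end{enumerate}
It makes $\poly(n,1/w,1/\alpha,1/\eps,1/\eta)$ queries to the model. Its running time is a polynomial in the same quantities times $(k/\alpha)^{O(k)}$.
\end{theorem}

We give two subroutines and then the algorithm.

\subsection{Reducing to small codimension}

The procedure \textsc{Locate} draws $x,x'\sim Q$ independently and computes
\[
J=\{i:Q(x_i\mid x_{<i})\ge9/10\}.
\]
It returns the subcube $K$ that fixes coordinate $i$ to $x_i$ for each $i\in J$ with $x_i=x_i'$.

\begin{lemma}\label{lem:locate}
Suppose $D\ge wU_T$ for a subcube $T$, and $\TV(D,Q)\le1/R$. With probability at least $w/(4R)$, \textsc{Locate} returns a subcube $K\supseteq T$ in which $T$ has codimension at most $k_0$.
\end{lemma}

\begin{proof}
Let $P=U_T$, with marginals $P_1,\dots,P_n$. We compare $P$ and $Q$ one bit at a time through their Hellinger affinity. For a prefix $v$ of length $i-1$, put
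\[
a(v)=\sum_{b\in\bits}\sqrt{P_i(b)\,Q(b\mid v)}.
\]
Let $H$ be the distribution with next-bit probabilities $H(b\mid v)=\sqrt{P_i(b)Q(b\mid v)}/a(v)$, or $1/2$ if $a(v)=0$. Then for all $x$,
\begin{equation}\label{eq:hell}
\sqrt{P(x)Q(x)}=H(x)\prod_{i=1}^na(x_{<i}).
\end{equation}

Call $x\in T$ \emph{typical} if $H(x)\le4P(x)$ and $Q(x)\ge wP(x)/2$. The first condition fails on a set of $P$-mass at most $1/4$, because $H$ has total mass $1$. If $B\subseteq T$ is the set on which the second fails, then $wP(B)/2\le D(B)-Q(B)\le1/R$, so $P(B)\le2^{-k_0}\le1/4$. The typical points therefore have $P$-mass at least $1/2$, and hence $Q$-mass at least $w/4$.

Fix a typical $x$. By~\eqref{eq:hell},
\[
\prod_ia(x_{<i})^2=\frac{P(x)Q(x)}{H(x)^2}\ge\frac w{32}.
\]
Each factor is at most $1$ by Cauchy--Schwarz. Write $q_i=Q(x_i\mid x_{<i})$. For $i\in\fix(T)\setminus J$ the factor is $q_i<9/10$. For $i\in J\setminus\fix(T)$ it is $\frac12+\sqrt{q_i(1-q_i)}\le4/5$. Consequently
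\[
|J\,\triangle\,\fix(T)|\le\frac{\ln(32/w)}{\ln(10/9)}\le k_0.
\]

Let $T'$ consist of the points of $T$ that differ from $x$ on every coordinate in $J\setminus\fix(T)$. Then $D(T')\ge w2^{-k_0}=2/R$, so $Q(T')\ge1/R$. If $x'\in T'$, then $\fix(K)=J\cap\fix(T)$ and $K\supseteq T$. In that case the codimension of $T$ in $K$ is $|\fix(T)\setminus J|\le k_0$.
\end{proof}

\subsection{Searching among subcubes of small codimension}

The next lemma follows the approach of~\cite{GLW20}.

\begin{lemma}\label{lem:list}
Let $k\ge1$ and $\alpha,\eta\in(0,1/2]$. Given a subcube $K$ and queries to $\varphi_1,\varphi_2:K\to[0,1]$, one can compute with probability $1-\delta$ a list of subcubes of codimension at most $k$ in $K$ with the following properties.
\begin{enumerate}
\item Each listed $C$ comes with estimates of $\varphi_1[C]$ and $\varphi_2[C]$ that are accurate to $\pm\eta$.
\item For every $T$ of codimension at most $k$ in $K$, some listed $C$ satisfies
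\begin{equation}\label{eq:close}
\big|\varphi[T]-\varphi[C]\big|\le\alpha\,\varphi[C]+\eta\qquad\text{for both }\varphi\in\{\varphi_1,\varphi_2\}.
\end{equation}
\end{enumerate}
The number of queries is $\poly(n,2^k,1/\eta,\log(1/\delta))$. The time is a polynomial in the same quantities times $(k/\alpha)^{O(k)}$.
\end{lemma}

\begin{proof}
We may identify $K$ with the whole cube. Put $\sigma=\eta2^{-k}/4$ and $\beta=\alpha/(2k)$. For each of the two functions $\varphi$, use Fact~\ref{fact:km} with $\tau=\sigma2^{-k}$ to obtain a polynomial $p$. No further queries are made. By~\eqref{eq:restrict},
\begin{equation}\label{eq:sigma}
|\widehat{p_C}(S)-\widehat{\varphi_C}(S)|\le\sigma\qquad\text{for all $S$, whenever }|\fix(C)|\le k.
\end{equation}
In particular, $p[C]$ is the estimate required in item 1.

Call a nonempty set $S$ \emph{eligible} for $\varphi$ at $C$ if it is disjoint from $\fix(C)$, has size at most $k-|\fix(C)|$, and satisfies
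\[
|\widehat{p_C}(S)|>\beta^{|S|}p[C]+2\sigma.
\]
The right side is positive because $p[C]\ge-\sigma$, so the eligible sets can be read off the terms of $p_C$. The search starts at the whole cube. At $C$ it lists $C$, and for each $S$ that is eligible for either function, it recurses on the $2^{|S|}$ subcubes of $C$ obtained by fixing $S$.

\emph{Correctness.} Given $T$, let $C$ be a minimal listed subcube that contains it, and let $F=\fix(T)\setminus\fix(C)$. By minimality, no nonempty $S\subseteq F$ is eligible at $C$ for either function. So~\eqref{eq:sigma} gives $|\widehat{\varphi_C}(S)|\le\beta^{|S|}\varphi[C]+4\sigma$ for each such $S$. Hence
\[
\big|\varphi[T]-\varphi[C]\big|\le\sum_{\varnothing\ne S\subseteq F}|\widehat{\varphi_C}(S)|
\le\big((1+\beta)^k-1\big)\varphi[C]+2^k\cdot4\sigma\le\alpha\,\varphi[C]+\eta,
\]
where we used $e^{\alpha/2}-1\le\alpha$.

\emph{Size of the search.} Let $\rho=1/\ln(2/\sigma)\le1$. We claim that for each $C$ and each of the two functions,
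\begin{equation}\label{eq:count}
\sum_{S\text{ eligible}}(\rho\beta^2)^{|S|}\le e^2.
\end{equation}
Write $\mu=\varphi[C]$. By~\eqref{eq:sigma}, an eligible $S$ has $|\widehat{\varphi_C}(S)|>\beta^{|S|}\mu+\sigma/2$. Also $|\widehat{\varphi_C}(S)|\le\mu$, since $\varphi\ge0$. So either the sum is empty or $\mu>\sigma/2$. In the second case, Fact~\ref{fact:hc} and $0\le\varphi\le1$ give
\[
\mu^2\sum_{S\text{ eligible}}(\rho\beta^2)^{|S|}\le\sum_S\rho^{|S|}\widehat{\varphi_C}(S)^2\le\mu^{2/(1+\rho)}\le\mu^{2-2\rho}\le e^2\mu^2,
\]
which proves~\eqref{eq:count}.

Let $B=64/(\rho\beta^2)$. We show by induction on $j$ that a call at codimension $k-j$ generates at most $B^j$ calls, counting itself. This is clear for $j=0$. For $j\ge1$, by~\eqref{eq:count} the number of calls is at most
\[
1+\sum_{\varphi}\sum_{S\text{ eligible}}2^{|S|}B^{j-|S|}
=1+B^j\sum_{\varphi}\sum_{S\text{ eligible}}\Big(\frac{\rho\beta^2}{32}\Big)^{|S|}
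\le1+\frac{2e^2}{32}B^j\le B^j.
\]
By~\eqref{eq:log}, the total is at most
\[
B^k=(256k^2/\alpha^2)^k\,\big(\ln(2/\sigma)\big)^k\le(256k^3/\alpha^2)^k\cdot2/\sigma=(k/\alpha)^{O(k)}/\eta.\qedhere
\]
\end{proof}

\subsection{The algorithm and its correctness}

The algorithm maintains a function $u$, which measures how much of the mass of $Q$ at each point has been covered.

\begin{framed}
\noindent\textsc{Decompose}$(Q,w,d,\alpha,\eps,\eta)$, with the parameters~\eqref{eq:params} and step size $\lambda=\alpha\eps/(8R^2)$:
\begin{enumerate}
\item If $d\le k_0$, let $\mathcal K=\{\bits^n\}$. Otherwise let $\mathcal K$ consist of the outputs of $O((R/w)\log(1/w))$ independent runs of \textsc{Locate}.
\item Set $u\equiv0$. Repeat at most $N+1$ times:
\begin{enumerate}
\item Let $\psi=(1-\alpha-u)_+$. Estimate $\E_Q[\psi]$ to $\pm\eps/8$ by sampling. If the estimate is at most $5\eps/8$, go to step 3.
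\item For each $K\in\mathcal K$, let $z_K$ be the indicator of $\{y\in K:Q(y)<wU_K(y)/2\}$. Apply Lemma~\ref{lem:list} to $\psi$ and $z_K$ on $K$, with parameters $(k,\alpha/2,\eta')$.
\item From the list for each $K$, discard every $C$ whose estimate of $z_K[C]$ exceeds $4\eta'$. Among all remaining subcubes, let $C^\star$ have the largest estimate of $\psi[C]$.
\item Update $u\leftarrow(1-\lambda)u+\lambda r_{C^\star}$.
\end{enumerate}
\item The updates express $u$ as $\sum_C\lambda_Cr_C$. Return the mixture of the $U_C$ with weights proportional to $\lambda_C$.
\end{enumerate}
\end{framed}

Let $T_j$ and $w_j$ witness that $D$ is decomposable. There are at most $1/w$ of them. By Lemma~\ref{lem:locate} and a union bound, with probability $0.995$ every $T_j$ has codimension at most $k$ in some $K\in\mathcal K$ that contains it. (If $d\le k_0$ this holds trivially.) We choose the confidence parameters so that, with probability $0.995$, all estimates in step 2(a) and all calls to Lemma~\ref{lem:list} succeed. From now on we assume both events.

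\begin{claim}\label{claim:step}
In each execution of step 2(c), the subcube $C^\star$ exists, is $\eta$-accessible, and satisfies
\[
\E_Q[\psi\,r_{C^\star}]\ge(1-\alpha/2)\,\E_Q[\psi]-\alpha\eps/8.
\]
\end{claim}

\begin{proof}
The measure $D-\sum_jw_jU_{T_j}$ is nonnegative and has mass at most $\alpha\eps/16$. Since $0\le\psi\le1$ and $\sum_jw_j\le1$, some component $T=T_j$ satisfies
\begin{equation}\label{eq:dense}
\psi[T]\ge\E_D[\psi]-\alpha\eps/16\ge\E_Q[\psi]-\alpha\eps/16-\eta'.
\end{equation}
Choose $K\in\mathcal K$ in which $T$ has codimension at most $k$. If $y\in T$ and $z_K(y)=1$, then $Q(y)<wU_T(y)/2$, and so $D(y)-Q(y)\ge wU_T(y)/2$. Summing over such $y$ gives $z_K[T]\le2\zeta/w\le\eta'$.

Let $C$ be the subcube that Lemma~\ref{lem:list} lists for $T$. By~\eqref{eq:close} with parameters $\alpha/2\le1/4$ and $\eta'$,
\[
z_K[C]\le\tfrac43\big(z_K[T]+\eta'\big)\le3\eta',
\qquad
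\psi[C]\ge\frac{\psi[T]-\eta'}{1+\alpha/2}\ge(1-\alpha/2)\psi[T]-\eta'.
\]
So $C$ is not discarded, $C^\star$ exists, and $\psi[C^\star]\ge\psi[C]-2\eta'$.

Suppose $C^\star$ was taken from the list for $K^\star$. Then $z_{K^\star}[C^\star]\le5\eta'$. At a point $y\in C^\star$ with $z_{K^\star}(y)=0$ we have
\[
U_{C^\star}(y)\le2^kU_{K^\star}(y)\le(2^{k+1}/w)\,Q(y)\le RQ(y),
\]
so $Q(y)r_{C^\star}(y)=U_{C^\star}(y)$. Thus $C^\star$ is $5\eta'$-accessible, and $5\eta'\le\eta$. Combining this with~\eqref{eq:dense},
\[
\E_Q[\psi\,r_{C^\star}]\ge\psi[C^\star]-5\eta'\ge(1-\alpha/2)\psi[T]-8\eta'\ge(1-\alpha/2)\,\E_Q[\psi]-\alpha\eps/16-9\eta'.
\]
Finally, $9\eta'\le\alpha\eps/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Claim~\ref{claim:step} gives (b). To bound the number of updates, consider the potential $\Phi=\E_Q[\psi^2]\in[0,1]$. An update happens only if $\E_Q[\psi]\ge\eps/2$. We have $u<1-\alpha$ wherever $\psi>0$, so $\E_Q[\psi u]\le(1-\alpha)\E_Q[\psi]$. By Claim~\ref{claim:step},
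\[
\E_Q[\psi\,(r_{C^\star}-u)]\ge\frac\alpha2\,\E_Q[\psi]-\frac{\alpha\eps}8\ge\frac{\alpha\eps}8.
\]
At each point, the new value of $\psi$ is at most $|\psi-\lambda(r_{C^\star}-u)|$. Both $u$ and $r_{C^\star}$ take values in $[0,R]$. The new potential is therefore at most
\[
\Phi-2\lambda\cdot\frac{\alpha\eps}8+\lambda^2R^2=\Phi-\Big(\frac{\alpha\eps}{8R}\Big)^2.
\]
Hence the loop exits through step 2(a) after at most $N$ updates. It makes at least one, since initially $\psi\equiv1-\alpha\ge1/2>3\eps/4$.

On exit, $\E_Q[\psi]\le3\eps/4$. Since $0<\sum_C\lambda_C\le1$ and $U_C\ge Qr_C$, we have $M\ge Qu$. Also $u\ge1-\alpha-\psi$. So for every $E$,
\[
M(E)\ge(1-\alpha)Q(E)-3\eps/4\ge(1-\alpha)D(E)-\eps,
\]
which is (a).

Evaluating $\psi$ or $z_K$ at a point takes at most $n$ model queries and $\poly(n,N)$ time. There are at most $N|\mathcal K|$ calls to Lemma~\ref{lem:list}, and $2^k\le R$. The query and time bounds follow.
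\end{proof}

\section{Algorithms for building models}\label{sec:models}

\subsection{Monotone distributions from random samples}

\begin{lemma}\label{lem:mono}
Let $D$ be a monotone depth-$d$ decision tree distribution and let $\zeta\in(0,1)$. From $\poly(2^d,1/\zeta,\log n)$ samples, in time $\poly(n,1/\zeta)\cdot d^{O(d)}$, one can construct with probability $0.99$ a $\zeta$-model of $D$ that answers each query in time $\poly(n,2^d,1/\zeta)$.
\end{lemma}

We will follow greedy paths of length well above $d$. Too few samples reach the end of such a path to estimate influences there, so we compute the influences from Fourier coefficients of the whole distribution.

\begin{proof}
Let $g=2^nD$. Then $0\le g\le2^d$ and $\widehat g(S)=\E_D[\chi_S]$. At most $4^d$ coefficients of $g$ are nonzero, all on sets of size at most $d$. Put $\xi=\zeta/(10d^24^d)$ and $\tau=\xi/(2\cdot4^d)$.

\emph{An implicit approximation.} Draw $O(d\log(n+1)/\tau^2)$ samples. By Hoeffding's inequality, with probability $0.995$ the empirical mean of $\chi_S$ is within $\tau$ of $\widehat g(S)$ for all $|S|\le d$. Fix such a sample. Let $\widehat p(S)$ be the empirical mean if $|S|\le d$ and that mean exceeds $\tau$ in absolute value, and let $\widehat p(S)=0$ otherwise. Then $\widehat p(S)=0$ whenever $\widehat g(S)=0$, and every other coefficient is off by at most $2\tau$. Hence
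\begin{equation}\label{eq:l1}
\sum_S|\widehat p(S)-\widehat g(S)|\le\xi.
\end{equation}
We can compute $\widehat p(S)$ for any given $S$. It remains to find the sets that matter without trying all of them.

\emph{Influences.} For a subcube $C$, write $I(C)=\sum_i\Inf_i(g_C)$ and $\Delta(C)=\E\big|g_C-g[C]\big|$. By monotonicity, $\Inf_i(g_C)=\widehat{g_C}(\{i\})$. The function $g_C$ has a depth-$d$ tree, so Jensen's inequality and Fact~\ref{fact:osss} give
\[
\Delta(C)\le I(C)\qquad\text{and}\qquad\Delta(C)\le d\max_i\Inf_i(g_C).
\]
Given the leaf of that tree reached by a uniform $x$, the value $g_C(x)$ is determined and the unread coordinates are unbiased. Therefore
\[
I(C)=\E\Big[\big(g_C(x)-g[C]\big)\sum_{i\text{ read on }x}x_i\Big]\le d\,\Delta(C).
\]
It follows that $\max_i\Inf_i(g_C)\ge I(C)/d^2$, and that $I(\bits^n)\le2d$.

\emph{Greedy paths.} Start from $C_0=\bits^n$. To obtain $C_{j+1}$, take the free coordinate $i$ that maximizes $\widehat{p_{C_j}}(\{i\})$, breaking ties by index, and fix it to a uniformly random value. If no coordinate is free, let $C_{j+1}=C_j$. By~\eqref{eq:restrict} and~\eqref{eq:l1}, the chosen coordinate has $\Inf_i(g_{C_j})\ge I(C_j)/d^2-2\xi$. Fixing it removes its influence and preserves every other influence in expectation. So
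\[
\E[I(C_{j+1})]\le(1-1/d^2)\,\E[I(C_j)]+2\xi.
\]
After $t=\lceil d^2\ln(2d/\xi)\rceil$ steps, $\E[\Delta(C_t)]\le\E[I(C_t)]\le\xi+2d^2\xi\le3d^2\xi$.

The subcube $C_t$ is the leaf reached by a uniform input in a fixed decision tree, so $\widehat g(S)=\E\big[(g\chi_S)[C_t]\big]$. Moreover $\chi_S[C_t]=0$ unless $S\subseteq\fix(C_t)$. Replacing $g$ by its mean on $C_t$ gives
\[
|\widehat g(S)|\le\E[\Delta(C_t)]+2^d\Pr[S\subseteq\fix(C_t)].
\]
Thus each $S$ with $|\widehat g(S)|\ge4d^2\xi$ lies inside $\fix(C_t)$ with probability at least $\xi2^{-d}$.

\emph{The model.} Generate $O(d2^d/\xi)$ independent paths. Let $p'$ consist of the terms $\widehat p(S)\chi_S$ for which $S\subseteq\fix(C_t)$ on some path. With probability $0.995$, this includes every $S$ with $|\widehat g(S)|\ge4d^2\xi$. In that case
\[
\max_x|p'(x)-g(x)|\le\xi+4^d\cdot4d^2\xi\le\zeta/2.
\]
Let $Q$ be the distribution proportional to $p'+\zeta/2$. This function lies between $g$ and $g+\zeta$, so $Q\ge D/(1+\zeta)$ and $\TV(D,Q)\le\zeta$. It has at most $4^d$ terms, so~\eqref{eq:restrict} gives the $Q$-probability of any prefix exactly.

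Each step of a path, and the final listing of its subsets, computes $O(n(t+1)^d)$ coefficients of $p$. By~\eqref{eq:log}, $(t+1)^d\le d^{O(d)}/\xi$. This gives the stated running time.
\end{proof}

\subsection{Arbitrary distributions from conditional samples}

We include the short proof of the following known simulation~\cite{CFGM16,LM25,Ada25}.

\begin{lemma}\label{lem:cond}
Given subcube conditional samples from any $D$, one can simulate an oracle that is a $\zeta$-model of $D$ with probability $0.99$. Each query uses $O(n^2/\zeta^2)$ samples.
\end{lemma}

\begin{proof}
Imagine drawing $\lceil(50n/\zeta)^2\rceil$ conditional samples for every prefix $v$ of positive $D$-probability. Let $q(v)$ be the fraction whose next bit is $1$, so that $\E|q(v)-D(1\mid v)|\le\zeta/(100n)$. Let $Q$ generate bits in order, choosing $1$ after the prefix $v$ with probability $q(v)$. By induction on length, $Q$ reaches only prefixes of positive $D$-probability, so it is well defined. Coupling $Q$ and $D$ bit by bit gives
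\[
\TV(D,Q)\le\sum_{i=1}^n\E_{x\sim D}\big|q(x_{<i})-D(1\mid x_{<i})\big|.
\]
The right side has expectation at most $\zeta/100$, and Markov's inequality applies. The simulation draws the samples for $v$ when $v$ is first queried, and stores $q(v)$ for later queries.
\end{proof}

Theorem~\ref{thm:learn} follows from Lemma~\ref{lem:cond} and Theorem~\ref{thm:decomp}, with $w=\alpha\eps/(16s)$, $d=n$, and $\eta=1/2$.

\section{The lifter: Proof of Theorem~\ref{thm:main}}

\begin{theorem}[Formal version of Theorem~\ref{thm:main}]\label{thm:lift}
Let $\mathcal C$ be closed under restrictions and let $w,\eps\in(0,1/2]$. Suppose that, from $m$ uniform examples labeled by any function in $\mathcal C$, the algorithm $\mathcal A$ returns with probability at least $1/2$ a hypothesis of error at most $\eps$. Suppose also that $\mathcal A$ and its hypotheses run in time $\poly(n,m)$.

There is an algorithm that, for every $f\in\mathcal C$ and every $(w,\eps/32,d)$-decomposable $D$, returns with probability at least $0.9$ a hypothesis $h$ with
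\[
\Pr_{x\sim D}[h(x)\ne f(x)]\le14\eps.
\]
It uses $m\cdot\poly(1/w,1/\eps)$ labeled examples from $D$ and $\poly(n,m,1/w,1/\eps)$ unlabeled subcube conditional samples. Its running time is
\[
\poly(n,m,1/w,1/\eps)\cdot k^{O(k)},\qquad k=\min\big\{d,\lceil10\ln(32/w)\rceil\big\}.
\]
If $D$ is a monotone depth-$d$ decision tree distribution, then $\poly(2^d,m,1/\eps,\log n)$ ordinary samples can replace the conditional ones, and the time is $\poly(n,m,1/\eps)\cdot d^{O(d)}$.
\end{theorem}

Theorem~\ref{thm:main} follows by taking $w=\eps/(64s)$, with $d=n$ in part (i) and $s=2^d$ in parts (ii) and (iii). The components lighter than $w$ have total weight at most $\eps/64$, which leaves another $\eps/64$ for contamination.

\begin{lemma}[Rejection sampling]\label{lem:reject}
With the parameters~\eqref{eq:params} and $\eta\le1/4$, let $Q$ be a $\zeta$-model of $D$ and let $C$ be $\eta$-accessible. Draw $x\sim D$ and keep it with probability $r_C(x)/R$. Then $x$ is kept with probability at least $1/(2R)$, and the law of a kept point is within total variation distance $2\eta$ of $U_C$.
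\end{lemma}

\begin{proof}
Let $V=Dr_C$ and $Z=\sum_xV(x)$, and write $\|\cdot\|_1$ for the sum of absolute values. Then
\[
\|V-U_C\|_1\le R\|D-Q\|_1+\|Qr_C-U_C\|_1\le2R\zeta+\eta\le2\eta.
\]
So $|Z-1|\le2\eta$, and a point is kept with probability $Z/R\ge1/(2R)$. A kept point has law $V/Z$, and $\|V/Z-U_C\|_1\le|1-Z|+2\eta\le4\eta$.
\end{proof}

\begin{lemma}[Learning on one subcube]\label{lem:one}
Given a subcube $C$ and $O((m+\eps^{-2})\log(1/\delta))$ examples from $U_C$ labeled by $f\in\mathcal C$, one can use $O(\log(1/\delta))$ calls to $\mathcal A$ to find, with probability $1-\delta$, a hypothesis $h_C$ of error at most $3\eps$ under $U_C$.
\end{lemma}

\begin{proof}
Redrawing the coordinates in $\fix(C)$ uniformly turns these examples into uniform examples labeled by $f_C\in\mathcal C$. Run $\mathcal A$ on $m$ of them. With probability at least $1/2$, the result has error at most $\eps$ against $f_C$ on the whole cube. Now hardwire its coordinates in $\fix(C)$ to a uniformly random assignment. Since $f_C$ ignores those coordinates, the expected error of the new hypothesis against $f$ under $U_C$ is at most $\eps$. By Markov's inequality, a whole trial yields error at most $2\eps$ with probability at least $1/4$. Make $O(\log(1/\delta))$ trials, estimate all their errors to $\pm\eps/2$ on $O(\eps^{-2}\log(1/\delta))$ fresh examples, and return the best.
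\end{proof}

Fix $\alpha=1/2$, which determines $R$ and $N$ in~\eqref{eq:params}. Let $m'=O((m+\eps^{-2})\log N)$ be the number of examples in Lemma~\ref{lem:one} for $\delta=1/(100N)$. Set $\eta=1/(200Nm')$, which determines $\zeta$.

\begin{framed}
\noindent\textsc{Lift}$(\mathcal A,w,d,\eps)$:
\begin{enumerate}
\item Obtain a $\zeta$-model $Q$ from Lemma~\ref{lem:cond}, or from Lemma~\ref{lem:mono} in the monotone case.
\item Run \textsc{Decompose}$(Q,w,d,1/2,\eps,\eta)$ to get $M=\sum_C\pi_CU_C$.
\item For each subcube $C$ of $M$, draw fresh labeled examples and keep $(x,f(x))$ with probability $r_C(x)/R$, until $m'$ have been kept. Compute $h_C$ from them by Lemma~\ref{lem:one}. Abort if this step draws more than $200RNm'$ examples in total.
\item Return the majority vote $h$ in which, on input $x$, the vote $h_C(x)$ has weight $\pi_CU_C(x)$. Break ties arbitrarily.
\end{enumerate}
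\end{framed}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Steps 1 and 2 each fail with probability at most $0.01$. Fix a successful outcome of both.

Consider step 3 without the abort rule. By Lemma~\ref{lem:reject}, it draws at most $2RNm'$ examples in expectation, so the rule is triggered with probability at most $0.01$. The kept examples are independent. Their joint law is within total variation distance $2\eta Nm'=0.01$ of that of exact samples from the distributions $U_C$. With exact samples, Lemma~\ref{lem:one} succeeds on every $C$ with probability at least $0.99$. Altogether, with probability at least $0.95$ the algorithm finishes and every $h_C$ has error at most $3\eps$ under $U_C$.

Let $E=\{x:h(x)\ne f(x)\}$. At each $x\in E$, the incorrect votes carry at least half of the total weight $M(x)$. Hence
\[
M(E)\le2\sum_C\pi_C\Pr_{x\sim U_C}[h_C(x)\ne f(x)]\le6\eps.
\]
By Theorem~\ref{thm:decomp}(a), $D(E)\le2(M(E)+\eps)\le14\eps$.

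For the resource bounds, $R$ and $N$ are $\poly(1/w,1/\eps)$, while $1/\eta$ and $1/\zeta$ are $m\cdot\poly(1/w,1/\eps)$. Labeled examples are drawn only in step 3. The other bounds come from Theorem~\ref{thm:decomp} with $\alpha=1/2$ and from Lemma~\ref{lem:cond}. In the monotone case we take $w=\eps2^{-d}/64$ and use Lemma~\ref{lem:mono}.
\end{proof}

The hypothesis $h$ can be evaluated in polynomial time and needs no further access to $D$.

\begin{remark}[Agnostic learners]
Suppose the labels are arbitrary and $\mathcal A$ is an agnostic learner with excess error $\eps$. If $D$ is $(w,\eps^2/16,d)$-decomposable, take $\alpha=\eps$, so that $\TV(D,M)\le2\eps$. Rejection sampling looks only at $x$, so it preserves the law of the label given $x$. In Lemma~\ref{lem:one}, redraw the coordinates in $\fix(C)$ at each prediction instead of hardwiring them. This gives a randomized $h_C$ whose error under $U_C$ exceeds that of any $f\in\mathcal C$ by at most $2\eps$. On input $x$, predict with $h_C$ with probability $\pi_CU_C(x)/M(x)$, and arbitrarily if $M(x)=0$. The excess error is at most $2\eps$ under $M$, and so at most $6\eps$ under $D$. The sample complexity stays polynomial, and the factor $k^{O(k)}$ in the time becomes $(k/\eps)^{O(k)}$.
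\end{remark}

\section{A lower bound without conditioning or monotonicity}

A \emph{statistical query} of tolerance $\tau$~\cite{Kea98} specifies a function $q:\bits^n\times\{0,1\}\to[-1,1]$ and receives $\E_{x\sim D}[q(x,f(x))]$ up to an additive error $\tau$. Monotone $d$-juntas are closed under restrictions. Under the uniform distribution they can be learned with $\poly(n,2^d)$ queries of tolerance $2^{-O(d)}$, because every relevant variable is correlated with the label~\cite{MOS04}. The proof below combines an embedding into monotone functions with the standard Fourier argument for such lower bounds~\cite{BFJ94}.

\begin{proposition}\label{prop:sq}
There is a constant $c>0$ such that, for all sufficiently large $d$ and all $n\ge d^2$, no algorithm making $n^{cd}$ statistical queries of tolerance $n^{-cd}$ learns monotone $d$-juntas to error $1/3$, with probability $2/3$, under all depth-$d$ decision tree distributions.
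\end{proposition}

\begin{proof}
Identify $\bits^d$ with $\mathbb F_2^d$. By the Gilbert--Varshamov bound, there is a subspace $V$ of dimension at most $\lceil d/10\rceil$ such that every nonzero vector in $V^\perp$ has weight at least $d/100$. Let $G_0$ and $G_1$ be independent uniformly random translates of $V$. The expected number of pairs $(y_0,y_1)\in G_0\times G_1$ with $y_1\le y_0$ coordinatewise is $|V|^2(3/4)^d<1$. Fix translates with no such pair. The indicator of the upward closure of $G_1$ is then a monotone function that equals $b$ on $G_b$.

For an injection $\pi:[d]\to[n]$, define a labeled distribution $L_\pi$ as follows. Choose the label $b$ uniformly, choose $(x_{\pi(1)},\dots,x_{\pi(d)})$ uniformly from $G_b$, and choose the other coordinates uniformly. The label is a monotone $d$-junta of $x$, and the pmf of $x$ depends on only $d$ coordinates. Let $L$ be uniform on $\bits^n\times\{0,1\}$. For a query $q$, write $q_b=q(\cdot,b)$. Viewing vectors as subsets of $[d]$,
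\[
\big|\E_{L_\pi}[q]-\E_L[q]\big|\le\frac12\sum_b\sum_{S\in V^\perp\setminus\{0\}}|\widehat{q_b}(\pi(S))|.
\]
For random $\pi$, the set $\pi(S)$ is uniform among sets of its size. By Parseval's identity and Cauchy--Schwarz,
\[
\E_\pi|\widehat{q_b}(\pi(S))|\le\binom n{|S|}^{-1/2}\le(n/d)^{-d/200}\le n^{-d/400}.
\]
The expected discrepancy is therefore at most $2^dn^{-d/400}\le n^{-d/800}$.

Take $c=1/2000$ and answer every query according to $L$. The queries and the final hypothesis $h$ are then independent of $\pi$. Count the indicator of $h(x)\ne b$ as one more query. Its mean under $L$ is $1/2$. By Markov's inequality and a union bound, with probability at least $1-2n^{2cd-d/800}=1-o(1)$ all these answers are valid for $L_\pi$. In that event $h$ has error at least $1/2-n^{-cd}>1/3$ under $L_\pi$. So the algorithm fails with probability $1-o(1)$ for some $\pi$.
\end{proof}

\end{document}
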